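# Diophantine Bounds on the Order of Functional Observers for Time-Delay Systems with Mismatched Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many states a functional observer needs when the plant has a state delay $\tau$ and a measurement delay $h>\tau$. The observers have Structure-C of Trinh, Nam and Fernando, with internal delays $\tau$ and $h$, but may have any order and any gains. We consider plants whose undelayed part is stable, whose delayed term acts through the measured variables, and whose functional contains a delay-induced unstable pole. For bounded $h/\tau$, the least order lies between constant multiples of $\lambda/\log^3(2\lambda)$ and $\lambda$. Here $\lambda$ is the minimum of $|p|+|q|+|p\tau-qh|$ over nonzero integer pairs. As the delays grow at a fixed ratio, the least order therefore stays bounded exactly when the ratio is rational. It is $\tau^{1/2+o(1)}$ for almost every ratio and for every irrational algebraic ratio. For a scalar plant with a measurement echo and an irrational ratio, the lower bound persists when arbitrary delays may be applied to the input and output, although a different internal delay gives a first-order observer.

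## I. Introduction

A functional observer reconstructs a prescribed combination $z(t)=Fx(t)$ of the state, and its main attraction is low order. For plants with a state delay $\tau$, Darouach [2] characterized the observers that use one state per estimated functional. Trinh, Nam and Fernando [1] added a measurement delay $h$ and allowed higher orders. Their most general observer, Structure-C, has internal delays $\tau$ and $h$. It estimates independent functionals of $x(t)$, $x(t-\tau)$ and $x(t-h)$, so its order is at most $3n$ for a plant of order $n$. Later papers [3], [4] give further structures with sufficient design conditions.

The least order has been studied for delay-free plants [5]. To our knowledge, it has not been determined how large the order must be when the conditions of [1] fail. We show that, for a class of plants, it is governed by the arithmetic quantity

$$
\lambda(\tau,h)=\min_{(p,q)\in\mathbb Z^2\setminus\{0\}}\big(|p|+|q|+|p\tau-qh|\big). \tag{1}
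$$

The closest earlier work concerns stability. Hale, Infante and Tsen [6] and Michiels and Niculescu [7] studied stability along a ray in delay space, where the conditions depend on the rational dependence of the delays. Related results appear in [8], [9]. Those results concern fixed coefficient matrices or scalar equations. An order bound must hold at a single pair of delays and for all gains, including arbitrarily large gains tuned to that pair.

**Contributions:** Theorem 1 provides such a bound for stable systems with two delays of bounded ratio. Under the plant assumptions of Section II, it shows that every Structure-C observer has order at least $c\lambda/\log^3(2\lambda)$. An explicit observer of order $O(\lambda)$ is then constructed. The results apply to the second-order plant of [1, Example 1], which has a first-order observer when $h=\tau$ but needs order $\tau^{1/2+o(1)}$ when $h=\sqrt2\,\tau$. The logarithmic gap between the two bounds remains open.

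**Organization:** Section II states the problem, and Section III collects five lemmas. Section IV proves the lower bound. Section V gives the construction and two examples. Section VI concludes, and the Appendix proves the lemmas.

## II. System Description and Problem Statement

Consider the plant

$$
\dot x(t)=Ax(t)+A_\tau x(t-\tau)+Bu(t),\qquad y(t)=Cx(t-h),\qquad z(t)=Fx(t), \tag{2}
$$

with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^{n_y}$. This is the model of [1] with $C_\tau=0$. The matrices and a number $\kappa>1$ are fixed. The delays vary subject to

$$
1<\rho:=h/\tau\le\kappa .
$$

Let $\xi$ and $\eta$ denote the operators that delay a signal by $\tau$ and $h$.

*Functional Observer Structure-C of order $m\ge1$*

$$
\begin{aligned}
\dot w(t)&=Nw(t)+N_\tau w(t-\tau)+N_hw(t-h)+\mathcal G(\xi,\eta)y(t)+\mathcal J(\xi,\eta)u(t),\\
\hat z(t)&=Kw(t)+\mathcal M(\xi,\eta)y(t).
\end{aligned} \tag{3}
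$$

Here $w(t)\in\mathbb R^m$, and $\mathcal G,\mathcal J,\mathcal M$ are real polynomial matrices of total degrees at most $2,2,1$. We call (3) an *observer* if its unforced dynamics are asymptotically stable and $\hat z(t)-z(t)\to0$ for all inputs and initial data. All gains may depend on $\tau$ and $h$. The designs of [1, Theorem 6] are included, with $K$ selecting $z$ from the generalized functional.

The problem is to estimate the least order $\nu(\tau,h)$ of an observer. Put $\Pi(s,\xi)=sI-A-\xi A_\tau$. The following assumptions will be used.

- **(A1)** $A$ is Hurwitz.
- **(A2)** The least common denominator $D(s,\xi)$ of $F\Pi^{-1}B$ vanishes at some $(i\omega_0,\xi_0)$ with $\omega_0\in\mathbb R$ and $|\xi_0|<1$.
- **(A3)** $A_\tau=LC$ for some matrix $L$.

Under (A1) and (A3), the aligned case $h=\tau$ is solved by $\dot w=Aw+Ly+Bu$. Some condition like (A2) is needed for a lower bound, because a copy of a stable plant is an observer.

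## III. Notation and Preliminaries

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ independent of the delays, the order and the gains. We write $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. For real $m\times m$ matrices $N,N_\tau,N_h$, define

$$
Q(s,\xi,\eta)=\det(sI-N-\xi N_\tau-\eta N_h),
$$

$$
E(s)=Q(s,e^{-\tau s},e^{-hs}),\qquad Q_0(s)=Q(s,0,0).
$$

The polynomial $Q$ is monic in $s$ and has total degree $m$. We call $E$ *stable* if it has no zero in $\Re s\ge0$. With $a_1,\dots,a_m$ the eigenvalues of $N$, let

$$
S(\omega)=\sum_{j=1}^m|\omega-\Im a_j|^{-1}.
$$

For $d\ge0$, let $\mathbb B_d$ be the closed bidisk $\{|\xi|\le e^{-d},\ |\eta|\le e^{-\rho d}\}$.

The following lemmas are proved in the Appendix.

**Lemma 1.** If $\tau\ge1$, then $\lambda^2\lesssim\tau$. Moreover, for all real $\omega,\theta$ there is an integer $k$ such that

$$
|2\pi k/\tau-\omega|\lesssim1/\lambda,\qquad \operatorname{dist}(2\pi k\rho+\theta,\,2\pi\mathbb Z)\lesssim1/\lambda .
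$$

The constants depend only on $\kappa$.

**Lemma 2.** Let $E$ be stable and $s=\sigma+i\omega$, where $S(\omega)\le\tau/4$.

- (i) If $\tau\sigma\ge5$, then $\big|\log|E(s)/Q_0(s)|\big|\le32\rho m\,e^{-\tau\sigma/2}$.
- (ii) If $0<\tau\sigma\le5$, then $\log|E(s)|\ge\log|E(5/\tau+i\omega)|-15\rho m\log\frac5{\tau\sigma}$.

**Lemma 3.** Let $W(\omega,\theta)=\varphi(\omega,e^{i\theta})$, where $\varphi\ne0$ is a polynomial of degree at most $m$ in each variable. Let $0<r\le1/8$. Call a real pair $(\omega,\theta)$ *flat* if $W(\omega,\theta)\ne0$ and

$$
\left|\frac{W(\omega+\alpha,\theta+\beta)}{W(\omega,\theta)}-1\right|\le\frac13\qquad\text{for all complex }\alpha,\beta\text{ with }|\alpha|,|\beta|\le r .
$$

For a bounded interval $\mathcal I$, the non-flat pairs in $\mathcal I\times[0,2\pi]$ have area $\lesssim mr\log(1/r)$. The constant depends only on $|\mathcal I|$.

**Lemma 4.** Suppose a polynomial $\varphi(\xi,\eta)$ has a zero in $\mathbb B_d$ but none in its interior. Let $0<\delta\le1$. For all $\theta$ in a subset of $[0,2\pi]$ of measure at least $c\delta$, the function $\zeta\mapsto\varphi(e^{-\zeta},e^{i\theta-\rho\zeta})$ has a zero with

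$$
d-\delta\le\Re\zeta\le d,\qquad|\Im\zeta|\le6 .
$$

The constant $c>0$ is absolute.

**Lemma 5.** Let $U$ be continuous and subharmonic on a closed disk with centre $\zeta_1$, and let $0\le U\le M$. If $\{U>0\}$ occupies at most a fraction $\varepsilon$ of the disk, then

$$
U(\zeta_1)\le2^{\,1-1/(32\varepsilon)}M .
$$

**Remark 1.** These lemmas rest on classical ideas. Lemma 1 is a planar transference argument [10]. Lemma 2 starts from an inequality of Hermite–Biehler type [11]. Lemma 4 uses a theorem of Hartogs [12], and Lemma 5 follows the method of Domar [13].

## IV. Lower Bound on the Order of Functional Observers

An observer must reproduce the response of the plant before any measurement arrives. We will see that this forces $Q(i\omega,\cdot,\cdot)$ to vanish inside the unit bidisk over a band of frequencies.

Such a zero does not itself cause instability, since stability concerns only the curve $(s,e^{-\tau s},e^{-hs})$. However, by Lemma 1 this curve comes within $O(1/\lambda)$ of every combination of frequency and phases. The next theorem shows that a polynomial of degree well below $\lambda$ cannot keep its zeros off the curve.

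**Theorem 1.** Fix a bounded interval $\mathcal I$ of positive length and a number $0<\gamma\le1$. Let $\tau<h\le\kappa\tau$. Suppose that $E$ is stable and that $Q(i\omega,\cdot,\cdot)$ has a zero in $\mathbb B_\gamma$ for every $\omega\in\mathcal I$. Then

$$
m\ge\frac{c\,\lambda}{\log^3(2\lambda)},
$$

where $c>0$ depends only on $\kappa$, $|\mathcal I|$ and $\gamma$.

*Proof.* Suppose that $m\le\varepsilon_0\lambda/\log^3(2\lambda)$. We obtain a contradiction for small $\varepsilon_0$, with all implied constants independent of $\varepsilon_0$. Since $m\ge1$ and $\lambda\ge1$, a small $\varepsilon_0$ forces $\lambda$ to be large. Also $\lambda\le1+\tau$, so $\tau\ge1$ and Lemma 1 gives $\tau\gtrsim\lambda^2$.

*Step 1: Comparison functions.* For real $\omega,\theta$, take $k$ from Lemma 1 and put

$$
g_{\omega,\theta}(\zeta)=Q(i\omega,e^{-\zeta},e^{i\theta-\rho\zeta}),\qquad f_{\omega,\theta}(\zeta)=E\Big(\frac{\zeta+2\pi ik}{\tau}\Big).
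$$

By stability, $f_{\omega,\theta}$ has no zero in $\Re\zeta\ge0$. Moreover, $f_{\omega,\theta}(\zeta)=g_{\omega+\alpha,\theta+\beta}(\zeta)$, where

$$
\alpha=\frac{2\pi k}{\tau}-\omega-\frac{i\zeta}{\tau},\qquad\beta\equiv-\theta-2\pi k\rho\pmod{2\pi}.
$$

For $|\zeta|\le7\lambda$, Lemma 1 gives $|\alpha|,|\beta|\le r:=c_1/\lambda$, with $c_1$ depending only on $\kappa$.

Call $(\omega,\theta,\zeta)$ flat if $(\omega,\theta)$ is flat for $W(\omega,\theta)=g_{\omega,\theta}(\zeta)$. Lemma 3 applies for every $\zeta$, because $Q$ is monic in $s$. Dropping subscripts, we have

$$
|g(\zeta)/f(\zeta)-1|\le\tfrac12\quad\text{at flat triples with }|\zeta|\le7\lambda. \tag{4}
$$

*Step 2: Good frequencies.* Call $\omega\in\mathcal I$ good if the following hold:

- (a) $|\omega-\Im a_j|\ge2r$ for all $j$;
- (b) $S(\omega)\le\lambda$;
- (c) $(\omega,\theta,\lambda+it)$ is flat for at least half of the pairs $(\theta,t)\in[0,2\pi]^2$.

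Condition (a) fails on a set of measure at most $4mr$. The integral of $S$ over the rest of $\mathcal I$ is $\lesssim m\log\lambda$. By Markov's inequality and Lemma 3, conditions (b) and (c) remove a further measure $\lesssim m(\log\lambda)/\lambda$. Hence the good frequencies have measure at least $|\mathcal I|/2$.

Fix a good $\omega$ and put $\Omega=|Q_0(i\omega)|>0$. For $|s-i\omega|\le r$, conditions (a) and (b) give

$$
|Q_0'(s)/Q_0(s)|\le S(\Im s)\le2\lambda\le\tau/4 .
$$

Thus $|Q_0(s)|\asymp\Omega$ on this disk, and Lemma 2 applies there. For every $\theta$, it gives

$$
|f(\lambda+it)|\lesssim\Omega\qquad(0\le t\le2\pi), \tag{5}
$$

$$
|f(\zeta)|\ge e^{-O(m)}\Omega\ge e^{-\lambda}\Omega\qquad(\Re\zeta\ge\gamma/4,\ |\zeta|\le6\lambda). \tag{6}
$$

*Step 3: Location of the zeros of $g$.* Let $\Gamma$ be the maximum of $|Q(i\omega,\cdot,\cdot)|$ on $\mathbb B_\lambda$. Mahler's inequality [14] concerns polynomials of degree at most $m$ in each of two variables. It bounds the maximum modulus on a torus by $4^m$ times the geometric mean of the modulus.

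The nonnegative function $\log(\Gamma/|g_{\omega,\theta}(\lambda+it)|)$ therefore has mean at most $m\log4$ over $(\theta,t)\in[0,2\pi]^2$. By (c), (4) and (5), we have $|g|\lesssim\Omega$ on half of this square. Hence $\Gamma\lesssim16^m\Omega$, and so $\Gamma\le e^\lambda\Omega/4$.

Now restrict $Q(i\omega,\cdot,\cdot)$ to complex lines through the origin. The Schwarz lemma gives

$$
|Q(i\omega,\xi,\eta)-Q_0(i\omega)|\le2\Gamma e^{-\lambda}\le\Omega/2\quad\text{on }\mathbb B_{2\lambda},
$$

so there is no zero in $\mathbb B_{2\lambda}$. Each restriction has degree at most $m$, so we also have

$$
|g(\zeta)|\le e^{\kappa m\lambda}\Gamma\le e^{\lambda^2}\Omega\qquad(\Re\zeta\ge0). \tag{7}
$$

The largest $d$ for which $\mathbb B_d$ contains a zero thus lies in $[\gamma,2\lambda]$. Apply Lemma 4 with this $d$ and $\delta=\gamma/2$, for each good $\omega$. We obtain a set $Z$ of pairs $(\omega,\theta)$, of area $\gtrsim1$, such that $\omega$ is good and $g_{\omega,\theta}$ has a zero $\zeta_1$ with

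$$
\gamma/2\le\Re\zeta_1\le2\lambda,\qquad|\Im\zeta_1|\le6 .
$$

*Step 4: Contradiction.* The region

$$
\mathcal S=\{\gamma/4\le\Re\zeta\le3\lambda,\ |\Im\zeta|\le6+\Re\zeta\}
$$

lies in $|\zeta|\le6\lambda$. Its area with weight $(\Re\zeta)^{-2}$ is $\lesssim\log\lambda$. By Lemma 3 and Fubini's theorem, there is a pair $(\omega,\theta)\in Z$ for which the non-flat points of $\mathcal S$ have weighted area

$$
\lesssim mr\log(1/r)\log\lambda\lesssim\varepsilon_0/\log\lambda .
$$

For this pair, the closed disk with centre $\zeta_1$ and radius $\Re\zeta_1/2$ lies in $\mathcal S$. The non-flat points occupy at most a fraction $c_2\varepsilon_0/\log\lambda$ of it. On this disk put

$$
U=\max\{0,\ \log(2|g/f-1|)\}.
$$

The function $U$ is continuous and subharmonic, because $f$ has no zeros there. It vanishes at flat points by (4), and $U\le2\lambda^2$ by (6) and (7). Since $g(\zeta_1)=0$, Lemma 5 yields

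$$
\log2=U(\zeta_1)\le4\lambda^2\,2^{-(\log\lambda)/(32c_2\varepsilon_0)} .
$$

This is false for small $\varepsilon_0$. ∎

We now apply Theorem 1 to the observer (3).

**Theorem 2.** Assume (A1), (A2) and $\tau<h\le\kappa\tau$. Then every observer (3) for the plant (2) has order $m\gtrsim\lambda/\log^3(2\lambda)$. The constant depends only on $\kappa$ and the plant matrices.

*Proof.* If $\lambda\le2(m+n+1)$, then $m\ge\lambda/(2n+4)$ and the claim follows. Assume that $\lambda>2(m+n+1)$.

With $\Lambda=sI-N-\xi N_\tau-\eta N_h$, the transfer matrix from $u$ to $\hat z-z$ is

$$
\mathcal T=K\Lambda^{-1}\mathcal J+\eta(K\Lambda^{-1}\mathcal G+\mathcal M)C\Pi^{-1}B-F\Pi^{-1}B .
$$

At all but finitely many frequencies, a sinusoidal input has a sinusoidal solution. The error along this solution must tend to zero. Hence $\mathcal T(s,e^{-\tau s},e^{-hs})\equiv0$.

The matrix $Q\det(\Pi)\mathcal T$ is polynomial, with degree at most $m+n+1$ in $(\xi,\eta)$. Its monomials $\xi^j\eta^k$ have distinct exponents $j\tau+kh$, since a coincidence would give $\lambda\le2(m+n+1)$. Distinct exponentials are linearly independent over $\mathbb C[s]$. Therefore $\mathcal T$ vanishes identically in $(s,\xi,\eta)$.

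Setting $\eta=0$ gives

$$
Q(s,\xi,0)\,F\Pi^{-1}B=K\operatorname{adj}\Lambda(s,\xi,0)\,\mathcal J(\xi,0).
$$

The right side is polynomial, so $D(s,\xi)$ divides $Q(s,\xi,0)$.

Since $D$ divides $\det\Pi$, assumption (A1) gives $D(i\omega_0,0)\ne0$. By (A2) and continuity of roots, there are an interval $\mathcal I$ and $\gamma\in(0,1]$ such that $D(i\omega,\cdot)$ has a zero in $|\xi|\le e^{-\gamma}$ for all $\omega\in\mathcal I$. Both depend only on the plant. Theorem 1 completes the proof. ∎

**Remark 2.** The obstruction also applies to stabilization. Suppose that the controller

$$
\dot w=Nw+N_\tau w(t-\tau)+N_hw(t-h)+Gy,\qquad u=Kw+My
$$

of order $m$ stabilizes (2). At $\eta=0$, the closed-loop characteristic polynomial is divisible by $\det\Pi$. Under the assumptions of Theorem 2, Theorem 1 then gives $m+n\gtrsim\lambda/\log^3(2\lambda)$.

## V. Existence and Design of Observers of Nearly Least Order

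Assume (A1) and (A3). We turn any approximate relation $p\tau\approx qh$ into an observer. Cascades of plant copies are familiar from chain observers [15]. Here the copies form a ring, and the correction passes through $q$ delays $h$ in order to cancel $p$ delays $\tau$.

For positive integers $p,q$, define

$$
\Phi(s)=C(sI-A)^{-1}L,\qquad b=\sup_{\omega\in\mathbb R}|\omega|\,\|\Phi(i\omega)\|<\infty,
$$

$$
\delta=p\tau-qh,\qquad P=\max\{p,\ \lceil3b(1+|\delta|)\rceil\},\qquad k=P+q-1 .
$$

Let $T(s)$ be the Taylor polynomial of order $P-1$ at the origin of

$$
\chi(s)=e^{-\delta s}(1+s/k)^k .
$$

The observer contains $P$ copies of the plant:

$$
\dot w_j(t)=Aw_j(t)+A_\tau w_{j-1}(t-\tau)+Bu(t)+\mathbf 1_{\{j=p\}}Lv(t),\qquad j=1,\dots,P, \tag{8}
$$

with $w_0:=w_P$ and $\hat z=Fw_P$. The signal $v$ is obtained by passing $y(t)-Cw_P(t-h)$ through the following blocks, in order:

1. the strictly proper filter $T(s)/(1+s/k)^P$;
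2. $q-1$ copies of $e^{-hs}/(1+s/k)$;
3. $p-1$ copies of $\Phi(s)$.

Every delay acts on a state and feeds a state derivative. The system therefore has the form (3).

**Theorem 3.** Under (A1) and (A3), this system is an observer of order

$$
n(P+p-1)+n_y(P+q-1).
$$

In particular, $\nu(\tau,h)\lesssim\lambda$ for $\tau<h\le\kappa\tau$.

*Proof.* Put $e_j=w_j-x$. Then

$$
\dot e_j(t)=Ae_j(t)+LCe_{j-1}(t-\tau)+\mathbf 1_{\{j=p\}}Lv(t),
$$

and the filter input is $-Ce_P(t-h)$. The errors and filter states thus obey the unforced observer equations.

Let $R(s)=T(s)/(1+s/k)^k$. Opening the loop at $Ce_P$ leaves a feedforward connection of stable blocks, with transfer matrix

$$
\mathcal K(s)=\Phi(s)^Pe^{-(P-p)\tau s}\big(e^{-p\tau s}-R(s)e^{-qhs}\big).
$$

The characteristic function of the observer is therefore

$$
\det(sI-A)^{P+p-1}(s+k)^{kn_y}\det(I-\mathcal K(s)).
$$

On the segment from $0$ to $i\omega$, Leibniz's rule gives

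$$
|\chi^{(P)}|\le(1+|\delta|)^P|1+i\omega/k|^k .
$$

By Taylor's formula,

$$
|e^{-i\delta\omega}-R(i\omega)|\le\frac{|\omega|^P(1+|\delta|)^P}{P!}.
$$

It follows that

$$
\|\mathcal K(i\omega)\|\le\frac{b^P(1+|\delta|)^P}{P!}\le\frac{(P/3)^P}{P!}<1 .
$$

Since $\mathcal K$ is bounded and analytic in $\Re s\ge0$, the same bound holds there. The characteristic function is stable, and $\hat z-z=Fe_P\to0$.

Counting states gives the stated order, which is $\lesssim p+q+|\delta|$. If the minimum in (1) is attained with $pq>0$, use that pair with positive signs. Otherwise $\lambda\ge1+\tau$, and the pair $(1,1)$ has $p+q+|\delta|\le(\kappa+1)\lambda$. ∎

Write $\langle a\rangle$ for the distance from $a$ to the nearest integer. The irrationality exponent $\mu(\rho)\in[2,\infty]$ of an irrational $\rho$ is the supremum of those $\mu$ for which $\langle q\rho\rangle\le q^{1-\mu}$ for infinitely many $q$.

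**Corollary 1.** Under (A1)–(A3) and $\tau<h\le\kappa\tau$,

$$
\frac{\lambda}{\log^3(2\lambda)}\lesssim\nu(\tau,h)\lesssim\lambda .
$$

For $h=\rho\tau$ with $\rho$ fixed, the following hold.

- (i) If $\rho=p_0/q_0$ in lowest terms, then $\nu\lesssim q_0$ for all $\tau$, and $\nu\gtrsim q_0/\log^3(2q_0)$ for $\tau\ge q_0^2$.
- (ii) If $\rho$ is irrational, then $\nu\to\infty$ as $\tau\to\infty$, and

$$
\liminf_{\tau\to\infty}\frac{\log\nu}{\log\tau}=\frac1{\mu(\rho)},\qquad\limsup_{\tau\to\infty}\frac{\log\nu}{\log\tau}=\frac12 .
$$

- (iii) For almost every $\rho$, and for every irrational algebraic $\rho$, we have $\nu=\tau^{1/2+o(1)}$.

*Proof.* The first claim combines Theorems 2 and 3. From (1),

$$
\lambda\asymp\lambda_*:=\min_{q\ge1}\big(q+\tau\langle q\rho\rangle\big).
$$

In (i), the choice $q=q_0$ gives $\lambda_*\le q_0$. Equality holds for $\tau\ge q_0^2$, since $\langle q\rho\rangle\ge1/q_0$ for $q<q_0$.

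In (ii), each term of the minimum is at least $q$ and tends to infinity with $\tau$, so $\lambda_*\to\infty$. If $1<\mu<\mu(\rho)$, then $\lambda_*\le2\tau^{1/\mu}$ at $\tau=q^\mu$ for infinitely many $q$. If $\mu>\mu(\rho)$, then $\langle q\rho\rangle\ge c\,q^{1-\mu}$ for all $q$ and some $c\in(0,1]$. This gives $\lambda_*\ge c\,\tau^{1/\mu}$ and determines the lower limit.

For the upper limit, let $q_j$ be the denominators of the convergents of $\rho$. They satisfy $\langle q\rho\rangle>1/(2q_j)$ for $1\le q<q_j$ [10]. Hence $\lambda_*\ge q_j/2$ at $\tau=q_j^2$. Lemma 1 supplies the matching bound $\lambda\lesssim\sqrt\tau$.

Finally, $\mu(\rho)=2$ in both cases of (iii), by the theorems of Khinchin and Roth [10]. ∎

*Example 1:* The plant of [1, Example 1, Case 1] has

$$
A=\begin{pmatrix}-2&1\\0&-3\end{pmatrix},\quad A_\tau=\begin{pmatrix}-4&1\\2&1\end{pmatrix},\quad B=\begin{pmatrix}1\\2\end{pmatrix},\quad C=I_2,\quad F=\begin{pmatrix}0&1\end{pmatrix}.
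$$

Assumptions (A1) and (A3) hold, and

$$
F\Pi^{-1}B=\frac{2s+4+10\xi}{s^2+5s+6+(3s+8)\xi-6\xi^2}.
$$

At $s=0$ and $\xi=(2-\sqrt{13})/3\approx-0.535$, the denominator vanishes and the numerator does not. Thus (A2) holds.

For $h=\tau$, a first-order observer is given in [1]. For $h=1.4\,\tau$, the least order is bounded in $\tau$. For $h=\sqrt2\,\tau$, the bound $\langle q\sqrt2\rangle\gtrsim1/q$ gives

$$
\frac{\sqrt\tau}{\log^3\tau}\lesssim\nu\lesssim\sqrt\tau\qquad(\tau\ge2).
$$

At this ratio and for large $\tau$, observers exist, but none has order at most $3n=6$. No choice of generalized functional or stability test in [1, Theorem 6] can produce one.

**Remark 3.** Under (A1) and (A3), one extra delay on the measurement removes the obstruction for (2). In (8), take $P=p=\lceil\rho\rceil$ and $w_0=0$. Let $v$ be the output of $\Phi^{p-1}$ driven by $y(t-p\tau+h)=Cx(t-p\tau)$. Then $v(t)$ and $-Ce_{p-1}(t-\tau)$ are outputs of the same stable filter with the same input, so $e_p\to0$. The order is $n(2p-1)$ for every $\tau$. The next example shows that this remedy can fail for the two-term measurements allowed in [1].

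*Example 2:* Let $\rho$ be irrational, and consider

$$
\dot x(t)=-x(t)+4x(t-\tau)+u(t),\qquad y(t)=x(t-\tau)-\tfrac12x(t-h),\qquad z=x .
$$

Keep the internal delays $\tau,h$ in (3), but let $\mathcal G,\mathcal J,\mathcal M$ contain any finite number of arbitrary delays. As in Theorem 2, the error transfer function vanishes. Clearing denominators gives

$$
E(s)=X_1(s)\,(s+1-4e^{-\tau s})+X_2(s)\,\big(e^{-\tau s}-\tfrac12e^{-hs}\big), \tag{9}
$$

where $X_1,X_2$ are finite sums of exponentials with polynomial coefficients.

For $|\omega|\le1$, put $\xi=(1+i\omega)/4$ and $\eta=2\xi$. Since $\tau,h$ are rationally independent, there is a $\mathbb Q$-linear map $\ell:\mathbb R\to\mathbb C$ with $e^{\ell(\tau)}=\xi$ and $e^{\ell(h)}=\eta$. The substitution

$$
\sum_t X_t(s)e^{-ts}\longmapsto\sum_t X_t(i\omega)e^{\ell(t)}
$$

is a ring homomorphism. Applied to (9), it gives $Q(i\omega,\xi,\eta)=0$, with $|\xi|,|\eta|\le1/\sqrt2$. By Theorem 1, the order is still $\gtrsim\lambda/\log^3(2\lambda)$.

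Now allow the internal delay $h'=3h-2\tau$. The first-order system

$$
\dot w(t)=-w(t)+\tfrac12w(t-h')+4\sum_{j=0}^2 2^{-j}y\big(t-j(h-\tau)\big)+u(t),\qquad \hat z=w,
$$

has error equation $\dot e(t)=-e(t)+\frac12e(t-h')$, which is stable for every $h'$. For almost every ratio, changing the internal delay thus lowers the order from at least $\tau^{1/2-o(1)}$ to one.

## VI. Conclusion

For plants satisfying (A1)–(A3) and delays of bounded ratio, the least Structure-C order equals $\lambda(\tau,h)$ up to constants and a factor $\log^3(2\lambda)$. Removing the limit $3n$ on the order restores existence for every such pair of delays. For typical ratios, it costs about $\sqrt\tau$ states. Remark 3 and Example 2 show that treating the observer's delays as design variables can avoid this cost. We do not know whether the logarithmic factor can be removed.

## VII. Appendix: Proofs of the Lemmas

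*Proof of Lemma 1.* The lattice $\mathcal L=\{(k,kh-l\tau):k,l\in\mathbb Z\}$ has covolume $\tau$. Let $\ell$ be the length of its shortest nonzero vector. Minkowski's theorem gives $\ell^2\le2\tau$. Since $|l|\le\kappa|k|+|kh-l\tau|$, we have $\lambda\le(\kappa+3)\ell$. This proves the first claim.

The lattice lies on parallel lines at distance $\tau/\ell$, with spacing $\ell$ along each line. Every point of the plane is therefore within $(\ell+\tau/\ell)/2\le3\tau/(2\ell)$ of $\mathcal L$. Apply this to $\frac\tau{2\pi}(\omega,-\theta)$ and multiply by $2\pi/\tau$. ∎

*Proof of Lemma 2.* Put $H=mh$, $V=E'/E$ and $V_0=Q_0'/Q_0$. Since $E$ is stable and retarded, $|E(s)|/(1+|s|)^m$ is bounded above and away from zero in $\Re s\ge0$.

For fixed $\sigma\ge0$, the function

$$
v\longmapsto e^{-Hv}E(\sigma-v)/E(\sigma+v)
$$

is bounded and analytic in $\Re v\ge0$, and has modulus one on the imaginary axis. Its modulus is therefore at most one. Differentiating its log-modulus at the axis gives

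$$
\Re V(s)\ge-H/2\qquad(\Re s\ge0). \tag{10}
$$

Hence $|V|\le|V+H|$ and $|V+H|\ge H/2$. Define

$$
Y=Q_0\,\frac{V-V_0}{V+H}=\frac{Q_0E'-Q_0'E}{E'+HE},\qquad Q_1(s)=\prod_{j=1}^m\big(s+\tau^{-1}+|\Re a_j|-i\Im a_j\big).
$$

On the imaginary axis, $|Q_0|\le|Q_1|$ and $|Q_0'|\le m\tau|Q_1|$. Thus

$$
|Y|\le|Q_0|+2|Q_0'|/H\le3|Q_1|
$$

there. Every term of $Q_0E'-Q_0'E$ has delay at least $\tau$, so $e^{\tau s}Y/Q_1$ is bounded and analytic in the right half-plane. Its modulus is therefore at most $3$.

For $s=\sigma+i\omega$ with $S(\omega)\le\tau/4$,

$$
\left|\frac{Q_1(s)}{Q_0(s)}\right|\le\prod_j\Big(1+\frac{2\sigma+\tau^{-1}}{|s-a_j|}\Big)\le e^{(2\sigma+\tau^{-1})S(\omega)}\le e^{\tau\sigma/2+1/4}.
$$

Also $|V_0|\le S(\omega)\le H$. Combining these estimates gives

$$
|V-V_0|\le4e^{-\tau\sigma/2}|V+H|\le4e^{-\tau\sigma/2}\big(|V-V_0|+2H\big).
$$

For $\tau\sigma\ge5$, this implies $|V-V_0|\le16He^{-\tau\sigma/2}$. Since $E/Q_0\to1$ as $\sigma\to\infty$, integration along the horizontal ray proves (i).

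At $\sigma=5/\tau$, the same estimate gives $\Re V+H/2\le3H$. By (10), this function is nonnegative and harmonic in the right half-plane. Harnack's inequality gives $\Re V\le15H/(\tau\sigma)$ for $0<\sigma\le5/\tau$. Integration proves (ii). ∎

*Proof of Lemma 3.* Let $U(v)$ be the logarithm of the maximum modulus over a compact family of polynomials of degree at most $m$, not all zero. Then $U$ is subharmonic and $U(v)\le m\log(1+|v|)+O(1)$. By the Riesz–Hadamard representation [16], there is a positive measure $\mu$ of mass at most $m$ such that

$$
U(v+\alpha)-U(v)=\int\log\Big|1+\frac{\alpha}{v-a}\Big|\,d\mu(a)
$$

whenever $U(v)$ is finite. Consequently,

$$
\max_{|\alpha|\le\varepsilon}U(v+\alpha)-U(v)\le\int\log\Big(1+\frac{\varepsilon}{|v-a|}\Big)\,d\mu(a).
$$

For $\varepsilon\le1/2$, the integral of this expression over $\mathcal I$, or over the unit circle, is $\lesssim m\varepsilon\log(1/\varepsilon)$.

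Apply this first in the variable $\omega$, with $\varepsilon=2r$. Then apply it on the unit circle to

$$
U(v)=\log\max_{|\alpha|\le2r}|\varphi(\omega+\alpha,v)|,
$$

with $\varepsilon=4r\ge e^{2r}-1$. Adding the two estimates shows that

$$
X(\omega,\theta)=\log\max_{|\alpha|,|\beta|\le2r}\left|\frac{W(\omega+\alpha,\theta+\beta)}{W(\omega,\theta)}\right|
$$

has integral $\lesssim mr\log(1/r)$ over $\mathcal I\times[0,2\pi]$.

Suppose that $X\le1/10$ and $|\alpha|,|\beta|\le r$. The function $\phi(t)=W(\omega+2t\alpha,\theta+2t\beta)/W(\omega,\theta)$ satisfies $\phi(0)=1$ and $|\phi|\le e^{1/10}$ on the unit disk. Parseval's identity and the Cauchy–Schwarz inequality give

$$
|\phi(1/2)-1|\le\sqrt{(e^{1/5}-1)/3}<1/3 .
$$

Thus $(\omega,\theta)$ is flat. Markov's inequality applied to $X$ completes the proof. ∎

*Proof of Lemma 4.* There is a zero on the torus $|\xi|=e^{-d}$, $|\eta|=e^{-\rho d}$. Otherwise, the maximum principle for $1/\varphi$ on $\mathbb B_{d'}$, with $d'\downarrow d$, would exclude all zeros from $\mathbb B_d$. Write this zero as $(e^{-\zeta_0},e^{i\theta_0-\rho\zeta_0})$, where $\Re\zeta_0=d$, $|\Im\zeta_0|\le\pi$ and $\theta_0$ is real. Put

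$$
\Psi(\theta,\zeta)=\varphi\big(e^{-\zeta_0-\zeta},\,e^{i(\theta_0+\theta)-\rho(\zeta_0+\zeta)}\big).
$$

Then $\Psi(0,0)=0$, and $\Psi\ne0$ whenever $\Re\zeta>|\Im\theta|$.

For complex $\theta$ with $|\Im\theta|<\delta$, let $\ell(\theta)$ be the distance from the point $\delta$ to the zeros of $\Psi(\theta,\cdot)$. Then

$$
\ell(0)=\delta,\qquad\ell(\theta)\ge\delta-|\Im\theta| .
$$

By Hartogs's theorem [12], the negative logarithm of the boundary distance in a fixed complex direction is plurisubharmonic in a domain of holomorphy. Applied to $\{\Psi\ne0\}$, this shows that $\log\ell$ is superharmonic. For $0<\varepsilon\le1/2$, the function

$$
U(\theta)=2\varepsilon+\log(\ell(\theta)/\delta)
$$

is therefore nonnegative and superharmonic on $|\theta|<\varepsilon\delta$, with $U(0)=2\varepsilon$.

Every nonnegative superharmonic function $V$ on the unit disk satisfies

$$
\int_{-1/2}^{1/2}V(t)\,dt\le c_0V(0)
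$$

for an absolute constant $c_0\ge1$. By the Riesz decomposition, it suffices to check harmonic functions and Green functions. Harnack's inequality covers the former, and also Green functions whose pole has modulus at least $3/4$. For the remaining poles, the integral is bounded and the value at zero is at least $\log(4/3)$.

Take $\varepsilon=1/(8c_0)$. The mean of $U$ on $[-\varepsilon\delta/2,\varepsilon\delta/2]$ is then at most $1/4$. Hence $U\le1/2$, and so $\ell\le2\delta$, on at least half of this interval. For such real $\theta$, there is a zero with $|\zeta-\delta|\le2\delta$ and $\Re\zeta\le0$. Translating by $(\theta_0,\zeta_0)$ and reducing the phase modulo $2\pi$ proves the claim. ∎

*Proof of Lemma 5.* Scale the disk to radius one and put $J=\lfloor1/(16\varepsilon)\rfloor$. The case $J=0$ is trivial. Otherwise, divide the disk into $J$ concentric annuli of equal width. At least half of them contain area at most $2\pi\varepsilon/J$ of the set $\{U>0\}$.

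In such an annulus, take any disk of radius $1/(2J)$ centred on the middle circle. The set $\{U>0\}$ occupies at most a fraction $8\varepsilon J\le1/2$ of it. By the sub-mean inequality, the maximum of $U$ on the middle circle is at most half of its maximum on the outer circle. These maxima are nondecreasing in the radius, so

$$
U(\zeta_1)\le2^{-J/2}M\le2^{\,1-1/(32\varepsilon)}M . \qquad ∎
$$
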